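# Accelerated Policy Gradient Can Take Non-Elementary Time to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov momentum is known to improve the asymptotic rate of softmax policy gradient from $1/t$ to nearly $1/t^2$. We determine how long it can take for this rate to set in. We construct a Markov decision process with $N$ nonterminal states and polynomially many actions on which plain policy gradient converges in polynomially many iterations. With momentum, the policy remains $0.1$-suboptimal for a number of iterations that is a tower of exponentials of height $\lfloor N/4\rfloor$. The gradients are exact, the initial policy and state distribution are uniform, and the standard adaptive restart rules are never triggered. A tower of height linear in the horizon is also an upper bound for episodic problems with two distinct actions per state. For this class, clipping one sequence of iterates reduces the tower to a single exponential and preserves the accelerated rate. Finally, with sampled gradients, we show that accelerated REINFORCE can fail with probability one to converge to the optimal policy.

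## 1 Introduction

Doan, Nguyen, Pham and Romberg [1] asked when the acceleration techniques of stochastic optimization improve reinforcement learning (RL) algorithms. They analyzed the three-sequence form [2] of Nesterov's method [3] under Markov sampling, and they reported that an accelerated REINFORCE outperforms the classical one on control benchmarks. Their convex rates have since been sharpened [4, 5]. Policy optimization is nonconvex, however, and their guarantee for it concerns only the norm of the gradient. It leaves open whether momentum helps to find a good policy.

The basic test case for this question is the tabular softmax policy. Here plain policy gradient (PG) converges to an optimal policy [6] at rate $O(1/t)$ [7]. The constant in this rate can be large: Li, Wei, Chi and Chen [8] proved a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}/\eta$ iterations, for discount factor $\gamma$ and step size $\eta$. Chen, Huang, Lee and Hsieh [9] showed that Nesterov momentum, with bounded step sizes and a restart safeguard, attains the rate $\tilde O(1/t^2)$ after a finite initial phase. One might therefore expect momentum to reduce the number of iterations to roughly its square root.

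We show that the initial phase cannot be bounded by any fixed number of iterated exponentials, even on problems that PG solves in polynomial time. Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$, and let $\log^*R$ be the least $n$ with $\operatorname{tow}(n)\ge R$.

**Main contributions.** Theorem 1 gives a Markov decision process (MDP) of horizon $N$ on which PG needs $\operatorname{poly}(N)/\eta$ iterations, while accelerated PG needs more than $\operatorname{tow}(\lfloor N/4\rfloor)/\sqrt\eta$. The result persists under the restart rules of [9, 10]. To our knowledge, it is the first non-elementary lower bound for a policy gradient method.

Theorem 2 bounds the initial phase by a tower of height $N+\log^*R+O(1)$ on a class containing this example, where $R$ measures the size of the problem. Thus the height has the correct order. The same theorem shows that a clipping step removes the tower. Theorem 3 shows that, with sampled gradients, momentum destroys the almost sure convergence of REINFORCE already for two actions.

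## 2 Accelerated policy gradient

Consider a finite MDP with an absorbing terminal state of value zero, rewards in $[-1,1]$, discount factor $\gamma\in(0,1]$ and initial distribution $\mu$. For the policy $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, we maximize
$$J(\theta)=\sum_s\mu(s)V^{\pi_\theta}(s),$$
whose supremum is denoted by $J^*$. The policy gradient formula [6] is
$$\frac{\partial J}{\partial\theta(s,a)}=d(s)\,\pi_\theta(a\mid s)\big(Q^{\pi_\theta}(s,a)-V^{\pi_\theta}(s)\big),\qquad d(s)=\sum_{n\ge0}\gamma^n\,\mathbb P(s_n=s). \tag{1}$$
Fix $0<\eta\le1$ and any step sizes $\eta_t\in[\eta/2,\eta]$. PG is the iteration $\theta_t=\theta_{t-1}+\eta_t\nabla J(\theta_{t-1})$ with $\theta_0=0$.

> **Algorithm 1 (accelerated PG).**
> **Initialize:** $\theta_0=\phi_0=0$, and $\alpha_t=2/(t+1)$.
> **Iterations:** For $t=1,2,\dots$,
> $$\omega_t=(1-\alpha_t)\theta_{t-1}+\alpha_t\phi_{t-1},\qquad \phi_t=\phi_{t-1}+\frac{\eta_t}{\alpha_t}\nabla J(\omega_t),\qquad \theta_t=(1-\alpha_t)\theta_{t-1}+\alpha_t\phi_t .$$
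> **Output:** $\theta_t$.

This is Algorithm 1 of [1] with the step sizes that make it Nesterov's method:
$$\theta_t=\omega_t+\eta_t\nabla J(\omega_t),\qquad \omega_{t+1}=\theta_t+\tfrac{t-1}{t+2}(\theta_t-\theta_{t-1}).$$
Adaptive restart rules discard the momentum when one of the following tests holds:
$$J(\theta_t)<J(\theta_{t-1}),\qquad \langle\nabla J(\omega_t),\theta_t-\theta_{t-1}\rangle<0,\qquad J(\omega_{t+1})<J(\theta_t). \tag{2}$$
The first two are due to O'Donoghue and Candès [10], and the third is used in [9].

**Assumption 1.** Every trajectory terminates within $N$ steps. Each nonterminal state $s$ has one action labelled $1$ and $K_s$ identical copies of an action labelled $0$, where $1\le K_s<A$. Moreover, $\mu(s)\ge\mu_{\min}>0$ and $Q^*(s,1)-Q^*(s,0)\ge\Delta$ for some $\Delta\in(0,1]$.

By symmetry, the copies always have equal parameters. The policy at $s$ is therefore described by the log-odds $\theta(s,1)-\theta(s,0)-\ln K_s$ of action $1$. Let $z_t,w_t,x_t$ be the log-odds of $\theta_t,\omega_t,\phi_t$ at $s$, and let $\sigma(w)=1/(1+e^{-w})$. We call
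$$u_t=(1+1/K_s)\,\eta_t\,d(s)\big(Q(s,1)-Q(s,0)\big),\quad\text{evaluated at }\omega_t, \tag{3}$$
the *drive* at $s$. Put $g_t=u_t\sigma'(w_t)$, $v_t=z_t-z_{t-1}$, $v_0=0$ and $\beta_t=(t-2)_+/(t+1)$. By (1),
$$w_t=z_{t-1}+\beta_tv_{t-1},\qquad z_t=w_t+g_t,\qquad v_t=\beta_tv_{t-1}+g_t, \tag{4}$$
$$x_t=z_t+\tfrac{t-1}2v_t=x_{t-1}+\tfrac{t+1}2g_t. \tag{5}$$

The idea of the lower bound can be read from these equations. Under a steady drive, the log-odds grow only like $2\ln t$. Suppose the drive changes sign and the log-odds cross zero at a late time $t$. They do so at a speed that does not decrease with $t$, while the friction $1-\beta_t$ is only about $3/t$. They therefore overshoot to a depth proportional to $t$, where $\sigma'$ is exponentially small. If the drive changes sign again, the return takes time $e^{\Omega(t)}$. We arrange for each such return to cause an overshoot at another state.

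Throughout, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are positive and absolute.

## 3 Convergence analysis: Lower bound

Fix $N$ and $\gamma\in[1-1/N,1]$. Set
$$\varepsilon=\frac1{10N},\qquad \kappa_k=1-k\varepsilon,\qquad \ell=1+\ln(4/\varepsilon).$$
The MDP $\mathcal M_N$ has nonterminal states $1,\dots,N$, and $\mu$ is uniform on them. Indices $k\le0$ denote the terminal state. At state $k$:

- Action $1$ gives reward $0$ and moves to $k-1$.
- Action $0$ gives reward $-\gamma^k\kappa_k$. It moves to $k-2$ with probability $\gamma$ and otherwise terminates.

We take $K_1=N^6$, $K_2=N^{24}$ and $K_k=1$ for $k\ge3$. Action $1$ is optimal everywhere, $J^*=0$, and Assumption 1 holds with $\Delta=1/5$. Chains in which each state chooses between its two predecessors go back to lower bounds for policy iteration [11]. Delays that compound along a chain also underlie [8].

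Let $\zeta_k$ be the log-odds of an arbitrary policy at state $k$, and let $q_k=1-\sigma(\zeta_k)$. For $k\le0$ put $\zeta_k=+\infty$. Writing $V(k)=-\gamma^kL_k$, the Bellman equation becomes
$$L_k=(1-q_k)L_{k-1}+q_k(\kappa_k+L_{k-2}),\qquad L_0=L_{-1}=0.$$
Thus $L_k$ is the expected total cost of a walk that either steps down by one for free or pays $\kappa_j$ to step from $j$ to $j-2$. We have $Q(k,1)-Q(k,0)=\gamma^kD_k$ with $D_k=\kappa_k+L_{k-2}-L_{k-1}$. Since $L_k-L_{k-1}=q_kD_k$,
$$D_1=\kappa_1,\qquad D_k=\kappa_k-q_{k-1}D_{k-1}. \tag{6}$$
The drive at $k$ equals $(1+1/K_k)\eta_t\rho_kD_k$, where
$$\rho_k=\gamma^kd(k)=\frac1N\sum_{j=k}^N\gamma^j\,\mathbb P(\text{the walk from }j\text{ visits }k).$$
Let $\nu_k=(N-k+1)/N$.

**Lemma 1.** *Let $N\ge14$. Every policy satisfies $-k\varepsilon\le D_k\le1$ and $1/(4N)\le\rho_k\le\nu_k$. In particular, all drives have absolute value at most $2\eta$. Moreover:*

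- *(a) If $\zeta_{k-1}\ge-1$, then $D_k\ge0.15$.*
- *(b) If $k\ge3$, $\zeta_{k-3}\ge-1$ and $\zeta_{k-2}\le1$, then $D_k\ge0.03$.*
- *(c) If $k\ge3$, $\zeta_{k-2}\ge\ell-1$ and $\zeta_{k-1}\le1-\ell$, then $D_k\le-\varepsilon/2$.*
- *(d) If $k=N$ or $\zeta_{k+1}\ge-1$, then $\rho_k\ge\nu_k/16$.*

*Proof.* The bounds on $D_k$ follow from (6) by induction. We have $\gamma^N\ge1/4$ and $\sigma(-1)\ge1/4$, and a walk started above $k$ visits $k$ with probability at least $1-q_{k+1}$. This gives the bounds on $\rho_k$, including (d).

For (a), use $\kappa_k\ge0.9$ and $q_{k-1}\le3/4$. For (b), part (a) gives $D_{k-1}\le\kappa_{k-1}-0.15/4$, so $D_k\ge0.0375-\varepsilon$. For (c), both $q_{k-2}$ and $1-q_{k-1}$ are at most $\varepsilon/4$, so $q_{k-1}D_{k-1}\ge\kappa_{k-1}-\varepsilon/2$. ∎

We now write $z_{k,t}$, $w_{k,t}$, and so on for the iterates at state $k$. Define
$$h_1=6\ln N,\qquad h_2=24\ln N,\qquad h_{k+2}=e^{h_k/3},\qquad k_*=\lfloor N/2\rfloor-2 .$$

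**Lemma 2.** *There are absolute constants $N_0$ and $\eta_0>0$ such that the following holds for Algorithm 1 on $\mathcal M_N$ when $N\ge N_0$ and $\eta\le\eta_0$. There are times $0=T_1<T_2<\dots<T_{k_*+1}$ such that, for $1\le k\le k_*$:*

- *(i) $T_{k+1}\ge e^{h_k/2}/(5\sqrt\eta)$;*
- *(ii) $z_{k+1,t}\le-\ell$ for $T_k\le t\le T_{k+1}$;*
- *(iii) none of the tests (2) holds for $T_k<t\le T_{k+1}$.*

*Sketch of proof.* The full proof is in Appendix A.2. At time $T_k$, states $k$ and $k+1$ have log-odds roughly below $-h_k$ and $-h_{k+1}$. State $k$ recovers first, after at least about $e^{h_k/2}/\sqrt\eta$ iterations. By Lemma 1(c), state $k+2$ then prefers to skip state $k+1$. It overshoots to a depth of at least $h_{k+2}$, and the configuration has moved up by one state. At most three states move against their gradients at any time, and the slow progress of the other states outweighs them. Hence no restart occurs.

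**Theorem 1.** *There are absolute constants $N_0$, $\eta_0>0$ and $C$ such that the following holds on $\mathcal M_N$ for all $N\ge N_0$, $\gamma\in[1-1/N,1]$ and $\eta\le\eta_0$.*

*(a) Algorithm 1, with or without restarts triggered by any of the tests (2), satisfies*
$$J^*-J(\theta_t)\ge0.1\qquad\text{for all }t\le\frac{\operatorname{tow}(\lfloor N/4\rfloor)}{\sqrt\eta}.$$

*(b) PG with the same step sizes satisfies*
$$J^*-J(\theta_t)\le\frac{CN^2}{\eta t}\qquad\text{for all }t\ge\frac{CN^{28}}{\eta}.$$

**Remark 1.** Given $\gamma<1$ close to one, the choice $N=\lfloor1/(1-\gamma)\rfloor$ yields a tower of height $\Omega(1/(1-\gamma))$. The duplicated actions serve only to set $z_{1,0}=-h_1$ and $z_{2,0}=-h_2$. The same proof applies with exactly two actions per state if these two values are imposed as the initialization. We have not optimized the constants or exponents, and our $N_0$ is very large.

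*Proof of Theorem 1.* (a) By Lemma 2(iii), restarts do not change the iterates up to time $T_{k_*+1}$. By Lemma 2(ii), at each such time some state $i\le N/2$ has $q_i\ge0.99$. A walk from $j\ge i$ pays at least $0.9$ unless it takes action $1$ at every state, including $i$. Hence $L_j\ge0.89$ for $j\ge i$, and
$$J^*-J(\theta_t)=\frac1N\sum_j\gamma^jL_j\ge\frac12\cdot\frac14\cdot0.89>0.1 .$$
The numbers $y_k=h_k/6$ satisfy $y_1,y_2\ge\operatorname{tow}(3)$ for large $N$, and $y_{k+2}=e^{2y_k}/6\ge2^{y_k}$. By Lemma 2(i),
$$\sqrt\eta\,T_{k_*+1}\ge h_{k_*}\ge\operatorname{tow}\big(3+\lfloor(k_*-1)/2\rfloor\big)\ge\operatorname{tow}(\lfloor N/4\rfloor).$$

(b) Under PG, $z_t=z_{t-1}+u_t\sigma'(z_{t-1})$, with the drive evaluated at $\theta_{t-1}$. Let $\Phi(z)=2z+2\sinh z$. Then $\Phi'=1/\sigma'$ and $|(\ln\Phi')'|\le1$. Since $|z_t-z_{t-1}|\le1/2$, the increment $\Phi(z_t)-\Phi(z_{t-1})$ equals $u_t$ times a factor in $[1/2,2]$.

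We claim that $z_{4,t}\ge-1$ for all $t$. Suppose this holds before time $t$. By Lemma 1(a) and induction on $j$, all states $j\ge5$ have had positive drives and nonnegative log-odds. Hence $\rho_3,\rho_4\ge1/32$ during the first $t$ steps.

Call a step *bad* if it starts with $z_3\le0$ and $D_3\ge1/2$. The quantity $\min\{\Phi(z_3),4\eta\}$ starts at $0$. It rises by at least $c\eta$ in a bad step and falls by at most $12\varepsilon\eta$ in any step. So at most $C(1+\varepsilon t)$ of the first $t$ steps are bad. In every other step $q_3D_3\le1/2$, and so $D_4\ge0.4$. Therefore
$$\Phi(z_{4,t})\ge c\eta t-C\eta(1+\varepsilon t)\ge-C\eta\ge\Phi(-1)$$
for large $N$ and small $\eta$. This proves the claim.

It follows that $D_j\ge0.15$ at all times for $j\ge5$, so $\Phi(z_{j,t})\gtrsim\eta t/N$ for these states. For $j\le4$, suppose that $z_{j-1,t}\ge0$ for all $t\ge t_{j-1}$, where $t_0=0$. Lemma 1(a) then gives
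$$\Phi(z_{j,t})\ge-CN^{24}-4\eta t_{j-1}+c\eta(t-t_{j-1})/N .$$
Thus $\Phi(z_{j,t})\gtrsim\eta t/N$ for all $t\ge t_j$, with $t_j\lesssim N^{24+j}/\eta$. Since $\Phi(z)\le3e^z$, every state has $q_j\lesssim N/(\eta t)$ for $t\ge t_4$. Finally, $J^*-J\le\sum_jq_j$. ∎

## 4 Convergence analysis: Upper bounds

We next show that a tower of linear height is the worst case under Assumption 1, and that a small change removes it. By (5), $x_t$ is the point at which the log-odds would come to rest if the gradient were switched off. We can therefore prevent the overshoot by projecting this sequence onto a slowly growing interval.

> **Algorithm 2 (clipped accelerated PG).** Run Algorithm 1 with one change. Before forming $\theta_t$, clip the log-odds of $\phi_t$ at every state to $[-B_t,B_t]$, where $B_t=\ln\big(A(1+\eta t^2)\big)$.

**Theorem 2.** *Let Assumption 1 hold and put $R=NA/(\mu_{\min}\Delta)$. Both algorithms, run without restarts, satisfy*
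$$J^*-J(\theta_t)\le\frac{CR^2\ln^2(\eta t^2)}{\eta t^2}\qquad\text{for all }t\ge\frac{\tau}{\sqrt\eta},$$
*where $\tau=\operatorname{tow}(N+\log^*R+C)$ for Algorithm 1 and $\tau=R^{CN}$ for Algorithm 2.*

The proof is in Appendix A.3.

**Remark 2.** The MDP $\mathcal M_N$ has $R\le N^{27}$ for large $N$. Over all problems satisfying Assumption 1 and this bound on $R$, the worst-case value of $\sqrt\eta\,t$ at which Algorithm 1 first has error below $0.1$ is therefore a tower of height between $\lfloor N/4\rfloor$ and $N+o(N)$, for every $\eta\le\eta_0$.

## 5 Accelerated REINFORCE

We now replace $\nabla J(\omega_t)$ in Algorithm 1 by the REINFORCE estimate [12] from a batch of $M$ episodes sampled with $\pi_{\omega_t}$. Consider one state and two actions with deterministic rewards $-1\le r_0<r_1\le1$. The estimate is the batch average of $r_a\nabla\ln\pi_{\omega_t}(a)$. Without momentum, and with $M=1$, this method converges almost surely to the optimal policy for every constant step size [13].

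**Theorem 3.** *Let $\eta_t=\eta\le1/2$ and $M\ge1$, and start from the uniform policy.*

*(a) If both rewards are positive, then $\pi_{\theta_t}(1)\to0$ with probability at least $\exp(-CM/\sqrt{\eta r_0})$.*

*(b) If both rewards are negative, then almost surely $\pi_{\theta_t}(1)\le3/4$ for infinitely many $t$.*

The proof is in Appendix A.4.

**Remark 3.** Part (a) uses the premature commitment argument developed in [14, 15] for other updates. Part (b) has a different cause. However concentrated the policy becomes, momentum carries it back to indifference with a probability that is bounded below uniformly in time.

## 6 Conclusion

Nesterov momentum can turn a polynomial running time for softmax policy gradient into a tower of exponentials, and the usual restart tests do not detect the problem. For episodic problems with two distinct actions per state, the height of the tower is linear in the horizon, and clipping retains the accelerated rate without the tower.

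These results concern tabular policies and Nesterov's step sizes. They do not contradict the stationarity bound of [1], which uses a more conservative schedule, or the experiments there with neural policies. The lower bound does not cover constant momentum, periodic restarts or natural gradients. Extending Theorem 2 to MDPs with cycles and arbitrary action sets remains open.

## A Appendix

### A.1 The scalar recursion

We study (4)–(5) for an arbitrary sequence of drives. Each statement has a mirror image, obtained by changing all signs. We use
$$\tfrac14e^{-|w|}\le\sigma'(w)\le\min\{\tfrac14,e^{-|w|}\}.$$
With $\lambda_t=(t-1)t(t+1)$, equation (4) gives
$$\lambda_tv_t=\lambda_{t-1}v_{t-1}+\lambda_tg_t. \tag{7}$$
For both algorithms, $w_{t+1}$ lies between $z_t$ and $x_t$, and $z_t$ is the convex combination
$$z_t=\frac{T(T+1)z_T+2\sum_{r=T+1}^t r\,x_r}{t(t+1)}\qquad(t>T). \tag{8}$$

**Lemma 3 (steady drive).** *Let $z_0=0$, $0<m\le1$, and $m\le u_t\le1200m$ for $1\le t\le T$. For these $t$ we have $0\le z_{t-1}\le w_t\le z_t\le x_t$ and*
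$$e^{z_{t-1}}\asymp e^{x_t}\asymp1+mt^2,\qquad v_t\asymp\frac{mt}{1+mt^2}.$$

*Proof.* All $g_t$ and $v_t$ are positive, which gives the ordering. Since $v_1=g_1$ and $\sum_{r\le t}\lambda_r=\lambda_t(t+2)/4$, equation (7) gives
$$v_t\ge\tfrac t4\min_{r\le t}g_r\ge mt\,e^{-z_t}/16. \tag{9}$$
Let $f_t=1+mt^2/64$, so that $f_t\le2f_{t-1}$. If $t$ were the first time with $e^{z_t}<f_t$, then
$$v_te^{z_t}<f_t\ln(f_t/f_{t-1})\le2(f_t-f_{t-1})\le mt/16,$$
contradicting (9). Hence $e^{z_t}\ge f_t$, and $g_t\lesssim m/(1+mt^2)$.

By (7), $v_t\le\sum_{r\le t}(r/t)^3g_r\lesssim mt/(1+mt^2)$. Thus $x_t-z_{t-1}=(t+1)v_t/2\lesssim1$, and
$$e^{x_t}-e^{x_{t-1}}\le e^{x_t}\,t\,g_t\lesssim mt\,e^{x_t-z_{t-1}}\lesssim mt .$$
Summing gives $e^{x_t}\lesssim1+mt^2$. The lower bound on $v_t$ now follows from (9). ∎

**Lemma 4 (saturation).** *Let $|u_t|\le2\eta$ and $x_T,z_T\in[-H,-h]$, where $h\ge1$. Suppose $\eta e^{-h}\sum_{T<t\le T'}(t+1)\le1/3$. Then for $T<t\le T'$,*
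$$w_t,z_t,x_t\in[-H-1,-h+1],\qquad |v_t|\le|v_T|+6\eta e^{-h}(t-T).$$

*Proof.* Argue by induction on $t$. The point $w_t$ lies between $z_{t-1}$ and $x_{t-1}$, so $|g_t|\le2\eta e^{1-h}$. By (5), $|x_t-x_T|\le e/3<1$, and (8) then bounds $z_t$. Finally, $|v_t|\le|v_{t-1}|+|g_t|$. ∎

**Lemma 5 (escape).** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<m\le\eta$ and $u_t\ge m$ for $T<t\le T'$. Let $H\ge1$ satisfy $|x_T|,|z_T|\le H$ and $T\le e^{H/2}/\sqrt m$. Then, with or without clipping,*
$$w_t,z_t\ge H\qquad\text{for }\ C_0He^{H/2}/\sqrt m\le t\le T' .$$

*Proof.* The sequence $x_t$ is nondecreasing on $[T,T']$, so all three sequences stay at least $-H$. Let $S_1=\lceil2e^{H/2}/\sqrt m\rceil$. For $t\ge S_1$ we have $B_t\ge H+1$.

Suppose $x_t<H+1$ for some $t\in(S_1,T']$. Then no clipping occurred in $(S_1,t]$, and $|w_r|\le H+1$ on that interval. By (5),
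$$2H+1\ge x_t-x_{S_1}\ge\tfrac1{16}me^{-H-1}(t^2-S_1^2).$$
Hence $x_t\ge H+1$ for $S_2\le t\le T'$, where $S_2\lesssim\sqrt{He^H/m}$. By (8),
$$z_t\ge H+1-(2H+1)\frac{S_2(S_2+1)}{t(t+1)}\ge H\qquad\text{for }3\sqrt H\,S_2\le t\le T' .$$
The same bound then holds for $w_{t+1}$. ∎

**Lemma 6 (crossing).** *Let $0<m\le\eta$ and $m\le u_t\le2\eta$ for $T<t\le T'$. On this interval:*

- *(a) $|v_t|\le|v_T|+11\sqrt\eta$.*
- *(b) If $v_t<0$, then $w_t\le z_T$ and $|v_t|\le(T/t)^3|v_T|$.*
- *(c) Suppose $z_T\le-1$, and let $S\in(T,T']$ be the first time with $w_S\ge0$. If $S\ge30/\sqrt m$, then $v_t\ge\sqrt m/1000$ for $S\le t\le\min\{2S,T'\}$.*

*Proof.* By (4), a nonnegative velocity is followed only by positive ones. So if $v_t<0$, then $v_r<0$ for all $r\in[T,t]$, and (b) follows from (4) and (7). This also gives $v_t\ge-|v_T|$.

For (a), suppose $v_t>\sqrt\eta$. Let $r$ be the last time in $[T,t)$ with $v_r\le\sqrt\eta$, or $r=T$ if there is none. For $r<i\le t$ with $i\ge2$,
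$$w_{i+1}-w_i=g_i+\beta_{i+1}v_i\ge\sqrt\eta/4 .$$
The function $\sigma'$ is unimodal, with maximum $1/4$ and integral $1$. Hence $\sum_{r<i\le t}\sigma'(w_i)\le1+4/\sqrt\eta$, and $v_t\le\max\{v_r,0\}+10\sqrt\eta$.

For (c), let $n=\lceil1/\sqrt m\rceil+1\le3/\sqrt m$. Since $n\le S/10$, we have $\lambda_t\ge\lambda_S/2$ for $S-n\le t\le S$. Suppose $v_S<\sqrt m/100$. As $\lambda_tv_t$ is nondecreasing and $z_S\ge0$, we obtain
$$v_t<\sqrt m/50\quad\text{and}\quad z_t\ge-0.06\qquad\text{for }\max\{T,S-n\}\le t\le S .$$
Because $z_T\le-1$, this forces $S-n>T$ and $v_{S-n}>0$. For $S-n<t<S$ we have $w_t=z_t-g_t\in[-1,0)$, and so $g_t\ge m/6$. Then (7) gives $v_S\ge(n-1)m/12\ge\sqrt m/12$, a contradiction.

Thus $v_S\ge\sqrt m/100$. The claim follows from (7) and $\lambda_S/\lambda_{2S}\ge1/10$. ∎

### A.2 Proof of Lemma 2

Throughout, $N$ exceeds a sufficiently large absolute constant. Define $H_1=h_1$, $H_2=h_2$ and $H_{k+2}=e^{H_k}$. Then
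$$6\ln N\le h_k\le H_k,\qquad h_{k+1}\ge4H_k. \tag{10}$$
The last inequality is immediate for $k=1,2$. It passes from $k$ to $k+2$ because $e^{4H_k/3}\ge4e^{H_k}$.

Call a state $j\ge3$ *fresh up to $T$* if $D_j\ge0.03$ at $\omega_t$ for all $1\le t\le T$. Such a state has nonnegative log-odds. If all states $i\ge j$ are fresh up to $T$, then by Lemma 1(d), Lemma 3 applies to each of them with parameter $\eta\nu_i/600$.

We construct the times $T_k$ inductively so that the following properties hold.

- **(P1)** For $j<k$ and all $t>T_k$, we have $w_{j,t}\ge0$ and $0\le v_{j,t}\le24\sqrt\eta$.
- **(P2)** At time $T_k$, state $k$ has $x,z\in[-H_k-1,-h_k+1]$ and $|v|\le13\sqrt\eta$. State $k+1$ has $x,z\in[-H_{k+1},-h_{k+1}]$ and $|v|\le12\sqrt\eta$.
- **(P3)** All states $j\ge k+2$ are fresh up to $T_k$.
- **(P4)** $\sqrt\eta\,T_k\le e^{h_k/4}$.

These hold for $k=1$ with $T_1=0$. Assume them for some $k\le k_*$, and put
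$$h=h_k,\qquad H=H_k,\qquad m=\frac\eta{640N},\qquad T^*=\big\lfloor e^H/\sqrt\eta\big\rfloor .$$
By (10), $N\le e^{h/6}\le e^{H/6}$.

**Step 1: state $k$ recovers.** By (P1) and Lemma 1(a), its drive is at least $m$ for all $t>T_k$. Let $t_1$ be the first time after $T_k$ with $w_{k,t_1}\ge0$. Lemmas 4 and 5 give
$$e^{h/2}/5\le\sqrt\eta\,t_1\lesssim\sqrt N\,He^{H/2}. \tag{11}$$
In particular, $t_1\ge30/\sqrt m$.

Put $t_2=t_1+\lceil1000\ell/\sqrt m\rceil$. Since $e^{h/2}\ge N^3$, we have $t_2-t_1+1\le t_1/N$. Also $t_2<T^*$, by (11). By Lemma 6(c), and since a positive velocity stays positive,
$$w_{k,t}\ge0\ \text{ and }\ v_{k,t}>0\quad(t\ge t_1),\qquad w_{k,t}\ge\ell\quad(t>t_2). \tag{12}$$
By Lemma 6(a), $|v_{k,t}|\le24\sqrt\eta$ for all $t>T_k$.

**Step 2: state $k+1$ stays saturated.** By (10), Lemma 4 applies to this state on $(T_k,T^*]$. On that interval its three sequences lie in $[-H_{k+1}-1,-h_{k+1}+1]$, and hence below $-\ell$. Its speed is at most $13\sqrt\eta$.

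**Step 3: the drive at state $k+2$ changes sign.** For $T_k<t<t_1$ we have $w_{k-1,t}\ge0>w_{k,t}$. By Lemma 1(b), state $k+2$ is fresh up to $t_1-1$. By Lemma 1(a) and induction on $j$, so are all higher states.

Apply Lemma 3 to state $k+2$ at time $t_1-1$, noting that $\nu_{k+2}\ge1/2$. Then apply the mirror image of Lemma 4 on $(t_1-1,t_2]$. Its hypothesis holds because the quantity to be bounded is $O((t_2-t_1+1)/t_1)=O(1/N)$. For $t_1\le t\le t_2$ we obtain
$$w_{k+2,t},\ z_{k+2,t},\ x_{k+2,t}=\ln(\eta t_1^2)+O(1),\qquad |v_{k+2,t}|\lesssim1/t_1. \tag{13}$$
In particular, these log-odds exceed $1$ and the speed is at most $\sqrt\eta$.

State $k+3$ is fresh up to $T^*$. For $t\le t_2$ this follows from Lemma 1(a). For $t_2<t\le T^*$ it follows from Lemma 1(b), because $w_{k,t}\ge0\ge w_{k+1,t}$. By Lemma 1(a), all states $j\ge k+3$ are therefore fresh up to $T^*$.

On $(t_2,T^*]$, Lemma 1(c), together with (12) and Step 2, gives $D_{k+2}\le-\varepsilon/2$. Lemma 1(d) gives $\rho_{k+2}\ge1/32$. So the drive at state $k+2$ lies in $[-2\eta,-m]$ on this interval.

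**Step 4: state $k+2$ overshoots.** Apply the mirror image of Lemma 5 from time $t_2$, with height $\ln(\eta t_1^2)+O(1)\lesssim H$. The escape time in that lemma is
$$O\big(\sqrt N\,Ht_1\big)=O\big(NH^2e^{H/2}/\sqrt\eta\big),$$
which is less than $T^*/40$ for large $N$. Hence there is a first time $t_3>t_2$ with $w_{k+2,t_3}\le0$, and $36\sqrt\eta\,t_3\le e^H$. Set $T_{k+1}=2t_3\le T^*$.

By the mirror image of Lemma 6(c) and by (11), state $k+2$ satisfies at time $T_{k+1}$
$$x\le z\le-\frac{t_3\sqrt m}{1000}\le-\frac{c\,e^{h/2}}{\sqrt N}\le-e^{h/3}=-h_{k+2}.$$
By Lemma 6(a), its speed on $(t_2,T_{k+1}]$ is at most $12\sqrt\eta$. Since $z_{k+2,t_2}>0$, equation (5) gives
$$x\ge-36\sqrt\eta\,t_3\ge-e^H=-H_{k+2}.$$

Steps 1–4 establish (P1)–(P3) for $k+1$, and (P4) follows from $e^H\le e^{h_{k+1}/4}$. Statement (i) follows from (11), and (ii) follows from Step 2.

**Step 5: no restart occurs.** Fix $T_k<t\le T_{k+1}$. Let $\theta$ be any parameter that is equal across duplicated actions and whose log-odds satisfy $|\zeta_j-w_{j,t}|\le1$ for all $j$. Then
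$$\langle\nabla J(\theta),\theta_t-\theta_{t-1}\rangle=\sum_jE_j,\qquad E_j=\rho_jD_j\,\sigma'(\zeta_j)\,v_{j,t}, \tag{14}$$
where $\rho_j$ and $D_j$ are evaluated at $\theta$. Every application of Lemma 1 above had a margin of $1$ in the log-odds, so its conclusions also hold at $\theta$. Moreover, $\sigma'(\zeta_j)\asymp\sigma'(w_{j,t})$.

Let $\psi=\eta t/(1+\eta t^2)^2$. For $j<k$ and for $j\ge k+3$ we have $E_j\ge0$. For $N/2<j\le3N/4$, Lemma 3 gives $E_j\ge c\psi$.

We claim that $E_j\ge-C\psi$ for $j=k,k+1,k+2$. If $\eta t^2\le1$, this follows from the general bound $|v_{j,t}|\le\eta t/2$. Otherwise $\psi\asymp1/(\eta t^3)$, and we treat the three states in turn.

- *State $k$.* Here $D_k>0$, so $E_k<0$ requires $v_{k,t}<0$. In that case Lemma 6(b), (P2) and (P4) give $|E_k|\lesssim e^{-h}\sqrt\eta\,(T_k/t)^3\le1/(\eta t^3)$.
- *State $k+1$.* Step 2 and $t\le T^*$ give $|E_{k+1}|\lesssim e^{-4H}\sqrt\eta\le1/(\eta t^3)$.
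- *State $k+2$.* For $t<t_1$ we have $E_{k+2}\ge0$. For $t_1\le t\le t_2$, (13) gives $|E_{k+2}|\lesssim1/(\eta t^3)$. For $t>t_2$ we have $D_{k+2}<0$, so $E_{k+2}<0$ requires a positive velocity. The mirror image of Lemma 6(b) and (13) then give $|E_{k+2}|\lesssim(\eta t_1^2)^{-1}(t_2/t)^3/t_1\lesssim1/(\eta t^3)$.

The sum (14) is therefore at least $\big(c(N/4-1)-3C\big)\psi$, which is positive for large $N$.

All speeds are $O(\sqrt\eta)$. For $\eta\le\eta_0$, the admissible parameters $\theta$ thus include $\omega_t$ and the whole segment from $\theta_{t-1}$ through $\theta_t$ to $\omega_{t+1}$. Taking $\theta=\omega_t$ excludes the second test in (2). Integrating (14) along the segment excludes the other two. This proves (iii). ∎

### A.3 Proof of Theorem 2

The *depth* of a state is the largest number of steps in a trajectory starting from it. Suppose every state of depth less than $k$ plays action $0$ with probability at most $q$. Each use of action $0$ loses at most $2N$ in optimal value. Telescoping along a trajectory gives
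$$V^*-V^\pi\le2N^2q\qquad\text{at all states of depth less than }k. \tag{15}$$
If $q\le\Delta/(4N^2)$, then every state of depth $k$ has $Q^\pi(s,1)-Q^\pi(s,0)\ge\Delta/2$. Its drive is then at least $m=\eta\mu_{\min}\Delta/4$.

No state can be visited twice, so $d(s)\le1$ and $|u_t|\le4N\eta$. By (5) and (8), we have $|x_T|,|z_T|\le U(T)$ at every state, where
$$U(T)=\ln A+N\eta T^2\quad\text{for Algorithm 1},\qquad U(T)=B_T\quad\text{for Algorithm 2}.$$
In both cases $e^{U(T)}\ge\eta T^2\ge mT^2$.

For this proof only, set $T_0=0$ and $H_1=C_1\ln R$, with $C_1$ a large absolute constant, and define
$$T_k=\big\lceil C_0H_ke^{H_k/2}/\sqrt m\big\rceil,\qquad H_{k+1}=U(T_k).$$
The sequence $H_k$ is nondecreasing, $H_1\ge\ln A$, and $e^{-H_1}\le\Delta/(4N^2)$. Induction on $k$, using (15) and Lemma 5, shows that every state of depth $k$ has drive at least $m$ for $t>T_{k-1}$, and has $w_t,z_t\ge H_k$ for $t\ge T_k$.

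Given $t\ge T_N$, choose $H\ge H_N$ with $t=C_0He^{H/2}/\sqrt m$. Lemma 5, applied from time $T_{N-1}$, gives $z_t\ge H$ at every state. Since $H\le\ln(\eta t^2)$, inequality (15) yields
$$J^*-J(\theta_t)\le2N^2e^{-H}=\frac{2N^2C_0^2H^2}{mt^2}\lesssim\frac{R^2\ln^2(\eta t^2)}{\eta t^2}.$$

It remains to bound $T_N$. For Algorithm 1, $H_{k+1}\le CRH_k^2e^{H_k}\le e^{2H_k}$, so $4H_{k+1}\le2^{4H_k}$. Hence
$$\sqrt\eta\,T_N\le H_{N+1}\le\operatorname{tow}(N+\log^*R+C).$$
For Algorithm 2, $H_{k+1}\le H_k+2\ln H_k+\ln R+C$. As $N\le R$, induction gives $H_k\lesssim k\ln R$ for $k\le N+1$. Hence $\sqrt\eta\,T_N\le e^{H_{N+1}/2}\le R^{CN}$. ∎

### A.4 Proof of Theorem 3

The log-odds satisfy (4)–(5), where $g_t$ is now the batch average of $2\eta r_a(\mathbf 1\{a=1\}-\sigma(w_t))$. We use the inequality $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

(a) Consider the deterministic path on which every sample is action $0$. Along it, the negated log-odds have drive $2\eta r_0/\sigma(-w_t)\in[m,2m]$, where $m=2\eta r_0$. By Lemma 3, $z_t\to-\infty$ and
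$$\sigma(w_t)\le\min\{1/2,\ C/(1+mt^2)\}.$$
The probability of following this path forever is
$$\prod_t(1-\sigma(w_t))^M\ge\exp\Big(-2M\sum_t\sigma(w_t)\Big)\ge e^{-CM/\sqrt m}.$$

(b) Let $m=\eta|r_1|$, and let $\mathcal F_T$ be the history up to iteration $T$. We show that, for every $T$ and every history,
$$\mathbb P(w_t\le0\text{ for some }t>T\mid\mathcal F_T)\ge\delta:=e^{-CM/\sqrt m}. \tag{16}$$

Consider the continuation on which every sample is action $1$ until the first time $S>T$ with $w_S\le0$. For $T<t<S$ we have $g_t=-2m(1-\sigma(w_t))$, so the drive is at most $-m$. The mirror image of Lemma 5, with $H$ sufficiently large, shows that $S$ is finite.

The interval $(T,S)$ splits into a phase with $v_t>0$ followed by a phase with $v_t\le0$, either of which may be empty. Throughout both phases, $z_t>-1$ and $|z_t-w_t|\le1$. Fix a phase and an integer $i\ge-1$. Since $z_t$ is monotone within the phase, the times with $z_t\in(i,i+1]$ form an interval. Let $n$ be its length and $t'$ its last element. On this interval, $1-\sigma(w_t)\asymp e^{-i}$.

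Suppose $n\ge8$. On the later half of the interval we have $\lambda_t\asymp\lambda_{t'}$. By (7), $\lambda_tv_t$ decreases there by at least $c\lambda_{t'}me^{-i}$ per step, without changing sign. Hence the sum of $|v_t|$ over this half is at least $c\,me^{-i}n^2$. This sum is at most $1$, so $n\lesssim e^{i/2}/\sqrt m$. The same bound is trivial when $n<8$. Summing over both phases and all $i$ gives
$$\sum_{T<t<S}(1-\sigma(w_t))\lesssim\sum_{i\ge-1}\frac{e^{-i/2}}{\sqrt m}\lesssim\frac1{\sqrt m}.$$
The continuation therefore has probability $\prod_{T<t<S}\sigma(w_t)^M\ge e^{-CM/\sqrt m}$, which proves (16).

Fix $T_0$, and let $E$ be the event that $w_t>0$ for all $t>T_0$. By (16), $\mathbb P(E\mid\mathcal F_T)\le1-\delta$ for all $T\ge T_0$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1_E$, so $\mathbb P(E)=0$. Thus, almost surely, $w_t\le0$ infinitely often. At each such time $z_t\le2\eta\le1$, and so $\pi_{\theta_t}(1)\le\sigma(1)<3/4$. ∎
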